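\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,paralist}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}

\title{A Braess Paradox for the Non-Uniform Directed Physarum Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-uniform directed Physarum dynamics $\dot x=D(q(x)-x)$ solves linear programs with
positive costs. The diagonal matrix $D$ says how quickly each coordinate reacts. We ask
whether a quicker coordinate can make the dynamics slower.

It can. In a network with five arcs, doubling one reactivity lowers the exponential rate
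of convergence by an arbitrarily large factor, from every starting point. An acyclic
network is immune to this effect if and only if it is series-parallel, and finding the
best reactivities below given bounds is NP-hard. These results rest on a theorem for all
positive linear programs and all $D$: along every trajectory the non-optimal coordinates
vanish at a well-defined exponential rate, and the worst rate over all starting points is
given by an exact formula that can be evaluated in polynomial time.
\end{abstract}

\section{Introduction}

When the slime mold \emph{Physarum polycephalum} is spread over a maze and fed at two
places, it withdraws from all corridors except those on a shortest route between the
two~\cite{NYT}. This paper is about the speed of the withdrawal in one of the
mathematical models that grew out of the experiment.

The model applies to any linear program
\begin{equation}\label{LP}
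\text{minimize } c^Tx \text{ subject to } Ax=b,\ x\ge0
\end{equation}
with $c>0$. We assume that~\eqref{LP} is feasible, that $b\neq0$, and that
$A\in\R^{n\times m}$ has full row rank. Let $I$ consist of the indices that are positive
in some optimal solution, and suppose that $N=[m]\setminus I$ is not empty. For $x$ in
$G=\R^m_{>0}$, let $q(x)$ minimize $\sum_i c_iq_i^2/x_i$ subject to $Aq=b$. The
\emph{non-uniform directed Physarum dynamics}, studied by Facca, Karrenbauer, Kolev and
Mehlhorn~\cite{FKKM}, is
\begin{equation}\label{dyn}
\dot x=D(q(x)-x),\qquad x(0)=x^0\in G,
\end{equation}
where $D=\diag(d)$ and $d_i>0$ is the \emph{reactivity} of coordinate $i$.

Doubling all reactivities doubles the speed of the dynamics. One would expect that
doubling only some of them at least does no harm. To test this, we need to know the speed
exactly. We define the \emph{retraction rate} of a trajectory, and its worst case, by
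\[
\rho(D,x^0)=\lim_{t\to\infty}-\frac1t\ln\norm{x_N(t)},\qquad
\rho(D)=\inf_{x^0\in G}\rho(D,x^0).
\]
All norms are maximum norms. The existence of the limit is not obvious. If~\eqref{LP} is
degenerate, as shortest path problems typically are, then $q$ is in general not
differentiable at the optimum, and the dynamics cannot be linearized there.

The rate is described by the dual program. Let $A_i$ be the $i$-th column of $A$, let
$a_i=A_i/c_i$, and put
\[
Y=\{y\mid a_i^Ty=1\text{ for all }i\in I\},\qquad
\lambda_i(y)=d_i(1-a_i^Ty),\qquad \lambda(y)=\min_{i\in N}\lambda_i(y).
\]
An index $i\in N$ is \emph{tight} at $y\in Y$ if $\lambda_i(y)=\lambda(y)$. It is
\emph{reversed} at $y$ if $a_i^Ty<0$, or equivalently $\lambda_i(y)>d_i$. In a network,
this means that the potentials $y$ drive current against the direction of arc $i$. With
$\inf\emptyset=\infty$, let
\[
\lambda^+=\sup_{y\in Y}\lambda(y),\qquad
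\lambda^-=\inf\{\lambda(y)\mid y\in Y\text{ and some index is both tight and reversed at }y\}.
\]

\begin{theorem}[\textbf{Exact Rate}]\label{thm:rate}
For every positive diagonal matrix $D$:
\begin{compactenum}
\item the limit $\rho(D,x^0)$ exists for every $x^0\in G$, and it is positive, finite, and
at most $\lambda^+$;
\item $\rho(D)=\min(\lambda^+,\lambda^-)$. This number can be computed by solving
$2|N|+1$ linear programs.
\end{compactenum}
\end{theorem}

The term $\lambda^+$ is monotone in $D$. The term $\lambda^-$ is not, and this leads to a
paradox. It already appears in the \emph{Wheatstone network}, which has source $o$, sink
$z$, and arcs $ou$, $ov$, $uv$, $uz$, $vz$.

\begin{theorem}[\textbf{Paradox}]\label{thm:paradox}
For every $k\ge2$, there are lengths and reactivities for the shortest path problem in the
Wheatstone network such that $\norm{x(t)-x^*}=e^{-(k+o(1))t}$ from every starting point,
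where $x^*$ is the unique optimum. If $d_{ov}$ is multiplied by $\alpha>1+1/k$, the
exponent $k$ changes to $\alpha/(\alpha-1)$, again from every starting point.
\end{theorem}

For $k=10^6$, making one arc one percent more reactive lowers the rate from $10^6$ to
$101$, and doubling its reactivity lowers the rate to $2$. The same network underlies
Braess's paradox in traffic routing, and the analogy goes further. By an \emph{acyclic
network} we mean an acyclic digraph in which every node and arc lies on a path from $o$
to $z$.

\begin{theorem}[\textbf{Immune Networks}]\label{thm:sp}
Consider the shortest path problem in an acyclic network.
\begin{compactenum}
\item If the network is series-parallel, then
$\rho(D,x^0)=\min(\lambda^+,\min_{i\in N}d_i)$ for every $x^0$. In particular, raising
reactivities never lowers the rate.
\item Otherwise, for every $k\ge2$ there are lengths, matrices $D\le D'$, and a non-empty
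open set of starting points on which $\rho(D,x^0)=k$ and $\rho(D',x^0)<2$.
\end{compactenum}
\end{theorem}

So it can pay to run some arcs below their maximum speed. It is hard to find out which.

\begin{theorem}[\textbf{Tuning}]\label{thm:hard}
For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate
$\sup_{D\le\bar D}\rho(D)$ within a factor $2-\epsilon$. This holds for shortest path
problems in acyclic networks and bounds $\bar D$ with only two distinct diagonal entries.
\end{theorem}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:lyap} collects the
convergence estimates that we need. The two parts of Theorem~\ref{thm:rate} are proved in
Sections~\ref{sec:exist} and~\ref{sec:worst}. Sections~\ref{sec:example}, \ref{sec:sp}
and~\ref{sec:hard} prove Theorems~\ref{thm:paradox}, \ref{thm:sp} and~\ref{thm:hard}.

\section{Background and Related Work}\label{sec:related}

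Tero, Kobayashi and Nakagaki~\cite{TKN} describe the mold as a resistor network whose
capacities follow $\dot x=|q|-x$. Edge-dependent adaptation was introduced to account for
uneven illumination~\cite{Risk}, and the non-uniform undirected dynamics is analyzed
in~\cite{KKM}. The directed dynamics drops the absolute value. It is meant as an
optimization method, and our results make no claim about the organism.

For $D=\Id$, Ito et al.~\cite{IJNT} proved exponential convergence on transshipment
problems and related the limit potentials to $\infty$-harmonic functions. Johannson and
Zou~\cite{JZ} extended the dynamics to linear programs. Straszak and Vishnoi~\cite{SV}
proved that the cost converges exponentially, with a lower bound on the exponent in terms
of the subdeterminants of $A$. Bonifaci~\cite{Bon} bounded the time to reach a
$(1+\epsilon)$-approximation from a feasible start. Feasible trajectories of the uniform
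dynamics are entropy-regularized optimal paths~\cite{SV}. The asymptotics of such paths
were studied by Cominetti and San Mart\'in~\cite{CS}, and the max-min problem defining
$\lambda^+$ is a weighted version of the first step in their construction of the centroid
of the dual optimal face.

For general $D$, trajectories leave the feasible region and this description is lost.
Facca et al.~\cite{FKKM} computed the approach to the optimum for two parallel arcs. There
$Y$ is a point, and Theorem~\ref{thm:rate} returns their exponent $d_2(c_2-c_1)/c_2$. They
also observed a speed-up for $D=\diag(c)$ in an experiment, and left open how the
convergence time depends on $D$. Theorem~\ref{thm:rate} determines this dependence for the
asymptotic retraction rate in continuous time. It does not address transients or
discretization. To our knowledge, monotonicity in $D$ has not been considered before.

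We do not use the convergence theorem of~\cite{FKKM}, because its proof in the arXiv
version needs a repair. The proof that the function $V$ of that paper decreases uses
$c^Tx\ge c^Tx^*$, which can fail for infeasible $x$. For $A=b=c=d=1$ one has $V=2x-\ln x$
and $\dot V=(2-1/x)(1-x)>0$ on $(1/2,1)$. Lemma~\ref{lem:lyap} keeps their entropy term
and changes the linear term. It shows that their convergence theorem is correct as stated.

Braess's paradox~\cite{Bra} is excluded precisely in series-parallel
networks~\cite{Mil,CDH}, and the best set of arcs to delete is hard to find~\cite{Rou}.
These results suggested the statements of Theorems~\ref{thm:sp} and~\ref{thm:hard}. The
quotient used in Lemma~\ref{lem:persist} is in the spirit of the Dirichlet quotients of
Foias and Saut~\cite{FS}. Its correction by a small power of the norm resembles the
control functions of Kurdyka, Mostowski and Parusi\'nski~\cite{KMP}.

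\section{A Lyapunov Function}\label{sec:lyap}

Replacing $x_i$ by $c_ix_i$ and $A_i$ by $a_i$ preserves the dynamics and all rates. Until
the end of Section~\ref{sec:worst} we therefore assume $c=\one$. Let $X=\diag(x)$. The
potentials are $p=(AXA^T)^{-1}b$, the slopes are $s=A^Tp$, and $q_i=x_is_i$. Thus
\begin{equation}\label{slope}
\dot x_i=d_ix_i(s_i-1),\qquad \sum_i x_is_ia_i=b .
\end{equation}
Constants may always depend on the linear program and on $D$.

\begin{fact}[\cite{Ste,Tod}]\label{fact:chi}
The matrices $(AXA^T)^{-1}AX$ are bounded uniformly over $x\in G$.
\end{fact}

Let $x^*$ be an optimal solution with support $I$. By strict complementarity, there is a
$y^*\in Y$ such that $\beta_i=1-a_i^Ty^*$ is positive for all $i\in N$. Define
\[
U(x)=\sum_{i\in I}\frac1{d_i}\Big(x_i-x_i^*-x_i^*\ln\frac{x_i}{x_i^*}\Big)
+\sum_{i\in N}\frac{1+\beta_i}{d_i}\,x_i,\qquad
\Lambda(x)=\Big(\frac1{d_i}\ln\frac{x_i}{x_i^*}\Big)_{i\in I}.
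\]

\begin{lemma}\label{lem:lyap}
Given $x^*$ and $U_0$, there are $C,\kappa>0$ with the following property. Suppose that
$x(T)\in G$, $U(x(T))\le U_0$, and $\Lambda(x(T))$ is in the range of $A_I^T$. Then the
solution exists in $G$ for all $t\ge T$, and it satisfies $\norm{s}\le C$,
$|\ln x_i|\le C$ for $i\in I$, and
\[
\norm{x-x^*}+\norm{s_I-\one}\le C\sqrt{U(x(T))}\;e^{-\kappa(t-T)}.
\]
\end{lemma}

\begin{proof}
We have $\sum_i x_i^*(s_i-1)=b^T(p-y^*)=\sum_i x_is_i(s_i-1+\beta_i)$. Hence
\[
\dot U=\sum_i(1+\beta_i)x_i(s_i-1)-\sum_i x_i^*(s_i-1)
=-\sum_i x_i(s_i-1)^2-\sum_{i\in N}\beta_ix_i\le0 .
\]
All terms of $U$ are non-negative. So $x$ is bounded, and the coordinates in $I$ are
bounded away from zero. By Fact~\ref{fact:chi}, $p=(AXA^T)^{-1}AX(X^{-1}x^*)$ is bounded.
Thus every $\ln x_i$ has bounded derivative, and the solution is global.

The derivative of $\Lambda(x)$ is $s_I-\one=A_I^T(p-y^*)$, so $\Lambda(x)$ stays in the
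range of $A_I^T$. Write $\Lambda(x)=A_I^Th$ and $s_I-\one=A_I^Th'$ with
$\norm h=O(\norm{x_I-x_I^*})$ and $\norm{h'}=O(\norm{s_I-\one})$. By~\eqref{slope},
\[
A_I(x_I-x_I^*)+A_IX_I(s_I-\one)=-A_Nq_N=O(\norm{x_N}).
\]
Multiply this by $h^T$. Since $\Lambda(x)^T(x_I-x_I^*)=\Omega(\norm{x_I-x_I^*}^2)$, we get
$\norm{x_I-x_I^*}=O(\norm{s_I-\one}+\norm{x_N})$. Multiplying by $h'^T$ instead gives
$\norm{s_I-\one}=O(\norm{x-x^*})$. Now $U=\Theta(\norm{x_I-x_I^*}^2+\norm{x_N})$, so the
first estimate gives $\dot U\le-2\kappa U$ for some $\kappa>0$. Together with
$\norm{x-x^*}=O(\sqrt U)$ and the second estimate, this proves the lemma.
\end{proof}

Call a solution on $[T,\infty)$, $T\ge1$, \emph{$(C_0,\kappa)$-tame} if for each $t\ge T$
there is a $y(t)\in Y$ such that
\begin{equation}\label{tame}
\norm{s(t)}\le C_0,\qquad \dist(p(t),Y)\le C_0e^{-\kappa t},\qquad
|\ln x_i(t)+t\lambda_i(y(t))|\le C_0\quad(i\in N).
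\end{equation}

\begin{lemma}\label{lem:tame}\mbox{}
\begin{compactenum}[a)]
\item Every solution of~\eqref{dyn} converges exponentially to an optimal solution and is
tame on $[1,\infty)$ for some constants, with $y(t)=\frac1t\int_0^tp+O(1/t)$.
\item Fix $x^*$ and $\mu>0$. There is a $\kappa>0$, and for each $\theta\in(0,1]$ there is
a $C_0$, such that the following holds. If $T\ge1$, $\bar y\in Y$,
$\lambda(\bar y)\ge\mu$ and $\xi\in[\theta,1]^N$, then the solution with
\[
x_I(T)=x_I^*,\qquad x_i(T)=\xi_ie^{-T\lambda_i(\bar y)}\quad(i\in N)
\]
is $(C_0,\kappa)$-tame on $[T,\infty)$.
\end{compactenum}
\end{lemma}

\begin{proof}
a) Let $x^*$ minimize $\sum_{i\in I}(x_i\ln(x_i/x_i^0)-x_i)/d_i$ over the optimal face
$\{x\ge0\mid Ax=b,\ x_N=0\}$. Its support is $I$, because $x\ln x$ has slope $-\infty$ at
zero. The Lagrange condition says that $\Lambda(x^0)$ is in the range of $A_I^T$. So
Lemma~\ref{lem:lyap} gives convergence and the first two conditions in~\eqref{tame}. For
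$\tilde y(t)=\frac1t\int_0^tp$, integrating~\eqref{slope} gives
$\ln x_i(t)=\ln x_i^0-t\lambda_i(\tilde y(t))$ for all $i\in[m]$. The left side is bounded
for $i\in I$, so $\dist(\tilde y(t),Y)=O(1/t)$. Let $y(t)$ be a nearest point of $Y$.

b) Here $\Lambda(x(T))=0$ and $U(x(T))=O(e^{-\mu T})$, uniformly in $\theta$. Apply
Lemma~\ref{lem:lyap} and decrease $\kappa$ to at most $\mu/2$. This gives the first two
conditions. The third follows as in a), with $\tilde y(t)=(T\bar y+\int_T^tp)/t$.
\end{proof}

\section{Existence of the Rate}\label{sec:exist}

We observe the vanishing coordinates under exponential magnification. Fix a \emph{level}
$\mu\in\R$, and for $i\in N$ put
\[
w_i=e^{\mu t}x_i,\qquad \sigma_i=1-\mu/d_i .
\]
Note that $\lambda_i(y)=\mu$ if and only if $a_i^Ty=\sigma_i$. In this section and the
next, sums range over $N$ unless stated otherwise. Let $W=\ker A_I^T$ be the direction
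space of $Y$. Since $b$ is in the range of $A_I$, equation~\eqref{slope} gives
\begin{equation}\label{kirch}
\dot w_i=d_iw_i(s_i-\sigma_i),\qquad \sum w_is_i\,a_i^Th=0\quad\text{for all }h\in W.
\end{equation}
We use the three quantities
\[
\phi=\sum\frac{w_i}{d_i^2},\qquad f=\sum\frac{\sigma_iw_i}{d_i},\qquad
\Delta=\sum w_i(s_i-\sigma_i)^2 .
\]
The first is comparable to $\norm w$. The second may have either sign, and it turns out to
be almost a Lyapunov function. By the Cauchy--Schwarz inequality,
$\dot\phi^2\le\phi\Delta$.

\begin{lemma}\label{lem:frame}
Given $\mu$ and $\kappa$, there are $\epsilon,\delta\in(0,1]$, and for each $C_0$ there are
$C$ and $t_0$, with the following property. Consider a $(C_0,\kappa)$-tame solution at a
time $t\ge t_0$ with $\norm{w}\le e^{\epsilon t}$, and let
$S=\{i\in N\mid w_i\ge e^{-\epsilon t}\}$. Then
\begin{compactenum}[a)]
\item there is a $y_S\in Y$, depending only on $S$ and $\mu$, with $\lambda(y_S)\ge\mu$ and
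$\lambda_i(y_S)=\mu$ for all $i\in S$;
\item $\dot f\le-\Delta+Ce^{-\epsilon t}$;
\item $|\dot\phi+f|\le C(\phi^{1+\delta}+e^{-\epsilon t})$.
\end{compactenum}
\end{lemma}

\begin{proof}
By Farkas' lemma, an infeasible linear system remains infeasible when its right-hand side
is perturbed slightly. As $N$ has finitely many subsets, we can choose
$\epsilon\le\kappa/2$ and $\delta$ so small that, for every $J\subseteq N$:
\begin{compactenum}[(i)]
\item if some $y\in Y$ has $\lambda(y)\ge\mu-2\epsilon$ and
$\lambda_i(y)\le\mu+2\epsilon$ on $J$, then some $y_J\in Y$ has $\lambda(y_J)\ge\mu$ and
$\lambda_i(y_J)=\mu$ on $J$;
\item if some $h\in W$ has $|d_ia_i^Th-1|\le2\delta$ on $J$, then some $h_J\in W$ has
$d_ia_i^Th_J=1$ on $J$.
\end{compactenum}
Fix these finitely many vectors $y_J$ and $h_J$.

a) By~\eqref{tame},
\begin{equation}\label{logw}
|\ln w_i-t(\mu-\lambda_i(y(t)))|\le C_0 .
\end{equation}
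For $t\ge C_0/\epsilon$, the point $y(t)$ thus satisfies the hypothesis of (i) with $J=S$.

b) Let $\bar p$ be a point of $Y$ nearest to $p$, and use the bounded vector
$h=\bar p-y_S$ in~\eqref{kirch}. For $i\in S$ we have
$a_i^Th=s_i-\sigma_i+O(e^{-\kappa t})$, and the other indices have $w_i<e^{-\epsilon t}$.
Since $\norm we^{-\kappa t}\le e^{-\epsilon t}$, it follows that
$\sum w_is_i(s_i-\sigma_i)=O(e^{-\epsilon t})$. This sum equals $\dot f+\Delta$.

c) We have $\dot\phi+f=\sum w_is_i/d_i=O(\phi)$. So we may assume that $\phi$ is below any
given positive constant. Let $J=\{i\in S\mid w_i\ge\phi^{1+\delta}\}$ and
$h=t(y(t)-y_S)/\ln\phi\in W$. For $i\in J$, part a) and~\eqref{logw} give
\[
d_ia_i^Th=\frac{\ln w_i+O(1)}{\ln\phi}.
\]
As $\phi^{1+\delta}\le w_i\le d_i^2\phi$, this is within $2\delta$ of $1$ when $\phi$ is
small. So $h_J$ exists by (ii). Using it in~\eqref{kirch} shows that
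$\sum_{i\in J}w_is_i/d_i=O(\norm{w_{N\setminus J}})$. Finally,
$\norm{w_{N\setminus J}}\le\phi^{1+\delta}+e^{-\epsilon t}$.
\end{proof}

Put $g=f+(C/\epsilon)e^{-\epsilon t}$. Whenever Lemma~\ref{lem:frame} applies, we have
\begin{equation}\label{g}
\dot g\le-\Delta\le-\frac{\dot\phi^2}{\phi},\qquad
|\dot\phi+g|\le C_1(\phi^{1+\delta}+e^{-\epsilon t}),\qquad
-C_1\phi\le g\le C_1(\phi+e^{-\epsilon t}),
\end{equation}
where $C_1$ depends on $\mu$, $\kappa$ and $C_0$. The next lemma says that slow decay of
$w$ cannot be followed by fast decay.

\begin{lemma}\label{lem:persist}
Given $\mu,\kappa,C_0$ and $0<\eta\le\epsilon/10$, there are $g_0>0$ and $t_1\ge t_0$ with
the following property. Suppose that $\tau\ge t_1$ and that a $(C_0,\kappa)$-tame solution
satisfies $\norm{w(t)}\le e^{\epsilon t}$ for all $t\ge\tau$, as well as
\[
\phi(\tau)\ge e^{-\eta\tau},\qquad g(\tau)\le\min(g_0,\eta\phi(\tau)).
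\]
Then $\phi(t)>e^{-5\eta t}$ for all $t\ge\tau$.
\end{lemma}

\begin{proof}
Choose $g_0$ and $t_1$ such that $(2C_1/\delta)(g_0/\eta)^\delta<\eta$ and
$2C_1e^{-5\eta\delta t_1}\le\eta$. Suppose that the claim fails, and let $t''$ be the first
time after $\tau$ with $\phi=e^{-5\eta t}$. Put $r=g/\phi$ and $\psi=-\dot\phi/\phi$. On
$[\tau,t'']$ we have $e^{-\epsilon t}\le\min(1,\phi^2)\le\phi^{1+\delta}$, and so
$|r-\psi|\le2C_1\phi^\delta$ by~\eqref{g}. Since $\psi(t'')\ge5\eta$, it follows that
$r(t'')\ge4\eta$.

As $r(\tau)\le\eta$, there is a last time $t'\in[\tau,t'']$ with $r=\eta$. On $[t',t'']$ we
have $\phi\le g/\eta\le g_0/\eta$, and hence $\psi\ge\eta-2C_1\phi^\delta>0$. On this
interval, therefore,
\[
\dot r=\frac{\dot g}{\phi}+r\psi\le\psi(r-\psi)\le2C_1\psi\phi^\delta
=-\frac{2C_1}{\delta}\,\frac{d}{dt}\phi^\delta .
\]
Integration gives $r(t'')\le\eta+(2C_1/\delta)(g_0/\eta)^\delta<2\eta$, a contradiction.
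\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}, part 1]
Take the level $\mu=\liminf_{t\to\infty}-\frac1t\ln\norm{x_N(t)}$. It is positive by
Lemma~\ref{lem:tame}, and finite because $s$ is bounded. Then
$\limsup\frac1t\ln\phi=0$, so~\eqref{g} holds for all large $t$. We have to show that
$\liminf\frac1t\ln\phi\ge0$.

The function $g$ is eventually non-increasing. If it does not tend to zero, the last part
of~\eqref{g} bounds $\phi$ away from zero for large $t$, and we are done. So let $g\to0$,
and fix $\eta\in(0,\epsilon/10]$. We claim that there are arbitrarily large times with
$\phi\ge e^{-\eta t/4}$ and $g\le\eta\phi$. If not, then at every large time with
$\phi\ge e^{-\eta t/4}$ we have $\phi<g/\eta=o(1)$, and~\eqref{g} gives
$\dot\phi/\phi\le-\eta/2$. Thus $\ln\phi+\eta t/4$ has derivative at most $-\eta/4$
whenever it is non-negative. It is then eventually non-positive, contrary to
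$\limsup\frac1t\ln\phi=0$.

By the claim, Lemma~\ref{lem:persist} applies and gives
$\liminf\frac1t\ln\phi\ge-5\eta$. Since $\eta$ is arbitrary, the rate exists.
By~\eqref{tame}, it equals $\lim_t\lambda(y(t))\le\lambda^+$.
\end{proof}

Every rate solves a kind of eigenvalue problem. This will let us identify it in examples.

\begin{lemma}\label{lem:eigen}
Let $\mu=\rho(D,x^0)$. There are a limit point $y\in Y$ of $\frac1t\int_0^tp$ with
$\lambda(y)=\mu$ and a non-zero vector $\bar w\ge0$, supported on the indices tight at $y$,
such that $\sum\sigma_i\bar w_ia_i$ is in the range of $A_I$.
\end{lemma}

\begin{proof}
At level $\mu$ we have $\phi=e^{o(t)}$, so $|g|\le2C_1\phi$ for large $t$. Suppose that
$\Delta\ge\eta\phi$ for some $\eta>0$ and all large $t$. Then
$\dot g\le-\eta|g|/(2C_1)$ from some time on. If $g$ is negative at any later time, then
$|g|$ and $\phi$ grow exponentially. Otherwise $g$ decays exponentially, and so does
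$\int_t^\infty\phi\le g(t)/\eta$. Both cases contradict $\phi=e^{o(t)}$.

Hence $\Delta/\phi\to0$ along a sequence of times tending to infinity. Pass to a
subsequence along which $y(t)\to y$ and $w/\phi\to\bar w\ne0$. By~\eqref{logw},
$\lambda(y)=\mu$ and the support of $\bar w$ is tight at $y$. Also
$w_i(s_i-\sigma_i)/\phi\to0$. So~\eqref{kirch} shows that $\sum\sigma_i\bar w_ia_i$ is
orthogonal to $W$.
\end{proof}

\section{The Worst-Case Rate}\label{sec:worst}

We now prove part 2 of Theorem~\ref{thm:rate}. Write $\rho^*=\min(\lambda^+,\lambda^-)$.
Below $\rho^*$, the magnified system has a positive linear function that almost decreases.
Given a level $\mu<\rho^*$, choose $\nu\in(\mu,\rho^*)$ and $\hat y\in Y$ with
$\lambda(\hat y)>\nu$, and put
\[
\gamma_i=\sigma_i-a_i^T\hat y=\frac{\lambda_i(\hat y)-\mu}{d_i}>0,\qquad
H=\sum\frac{\gamma_iw_i}{d_i},\qquad K=\{i\in N\mid d_i>\mu\}.
\]

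\begin{lemma}\label{lem:drift}
Let $\mu<\rho^*$. Whenever Lemma~\ref{lem:frame} applies,
$\dot H\le-\sum_{i\in K}\gamma_i\sigma_iw_i+O(e^{-\epsilon t})$. The implied constant is
the same for all $(C_0,\kappa)$-tame solutions.
\end{lemma}

\begin{proof}
Using $h=y_S-\hat y$ in~\eqref{kirch} gives $\sum w_is_i\gamma_i=O(e^{-\epsilon t})$.
Hence $\dot H=-\sum\gamma_i\sigma_iw_i+O(e^{-\epsilon t})$. An index $i\in S$ with
$\sigma_i<0$ would be tight and reversed at $y_S$, with $\lambda(y_S)=\mu<\lambda^-$. So
all indices with $\sigma_i<0$ have $w_i<e^{-\epsilon t}$.
\end{proof}

\begin{lemma}\label{lem:lower}
$\rho(D,x^0)\ge\rho^*$ for every $x^0\in G$.
\end{lemma}

\begin{proof}
Suppose that $\mu=\rho(D,x^0)<\rho^*$. Then $\norm w=e^{o(t)}$, and Lemma~\ref{lem:drift}
applies for all large $t$. So $H$ is bounded and $\norm{w_K}$ is integrable, where
$\norm{w_\emptyset}=0$. As $\dot w$ is bounded too, $\norm{w_K}\to0$.

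We show that $w_K$ controls the other coordinates. Let
\[
\omega=\max\big(\norm{w_K},e^{-(\nu-\mu)t}\big),\qquad \mu_t=\mu-(\ln\omega+C_0)/t .
\]
For large $t$ we have $\mu<\mu_t\le\nu$, and $\lambda_j(y(t))\ge\mu_t$ for $j\in K$
by~\eqref{logw}. Suppose that $\lambda(y(t))<\mu_t$. Then some $y$ strictly between
$\hat y$ and $y(t)$ has $\lambda(y)=\mu_t$, and $\lambda_j(y)>\mu_t$ for all $j\in K$. An
index $i$ that is tight at $y$ is thus outside $K$, so $d_i\le\mu<\mu_t$ and $i$ is
reversed. This contradicts $\mu_t<\lambda^-$.

Hence $\lambda(y(t))\ge\mu_t$, and~\eqref{logw} gives $\norm w\le e^{2C_0}\omega$.
Lemma~\ref{lem:drift} now yields $\dot H\le-\eta H+O(e^{-\eta t})$ for some $\eta>0$. So
$w$ decays exponentially, a contradiction.
\end{proof}

Let $Q_i\subseteq Y$ be the polyhedron on which $i$ is tight. Its image $\lambda_i(Q_i)$ is
a closed interval, possibly empty or unbounded, which is found by two linear programs. By
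definition,
\begin{equation}\label{interval}
\lambda^-=\min_{i\in N}\ \inf\big(\lambda_i(Q_i)\cap(d_i,\infty)\big).
\end{equation}
One more linear program gives $\lambda^+$. Since $\rho(D)\le\lambda^+$ by part 1, the next
lemma completes the proof of Theorem~\ref{thm:rate}.

\begin{lemma}\label{lem:upper}
If $\lambda^-<\lambda^+$, then $\rho(D)\le\lambda^-$.
\end{lemma}

\begin{proof}
Take the level $\mu=\lambda^->0$, and let $i$ attain the minimum in~\eqref{interval}. Take
$\kappa$ from Lemma~\ref{lem:tame}b) and then $\epsilon$ from Lemma~\ref{lem:frame}. We use
the solutions of Lemma~\ref{lem:tame}b) with $\xi_i=1$, with $\xi_j=\theta$ for $j\ne i$,
and with a point $\bar y\in Q_i$ such that $\lambda(\bar y)=\mu+\ell/T$. The parameters
$\theta\in(0,1]$, $\ell\ge0$ and $T$ will be chosen in this order. We have
\[
w_i(T)=e^{-\ell},\qquad w_j(T)\le\theta e^{-\ell}\quad(j\ne i),
\]
and $C_0$ depends on $\theta$ but not on $\ell$ or $T$. The dynamics is autonomous, so the
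rate of such a solution is $\rho(D,x(T))$.

We first check that, if $T$ is large, then $\norm{w(t)}\le e^{\epsilon t}$ for all
$t\ge T$. Apply Lemma~\ref{lem:drift} at the level $\mu-\epsilon/2<\rho^*$, with its own
constant $\epsilon'$ and its magnified vector $w'=e^{-\epsilon t/2}w$. We have
$\norm{w'(T)}\le1$. As long as $\norm{w'}\le e^{\epsilon't}$, the corresponding function
$H$ has derivative at most $O(e^{-\epsilon't})$. So during this time $\norm{w'}\le C'$,
with $C'$ independent of $\ell$ and $T$. If $C'<\min(e^{\epsilon'T},e^{\epsilon T/2})$, the
condition never fails, and $\norm w\le C'e^{\epsilon t/2}\le e^{\epsilon t}$. In
particular, \eqref{g} holds on $[T,\infty)$.

\textbf{Case 1:} $\mu>d_i$. Then $\mu\in\lambda_i(Q_i)$ and $\sigma_i<0$. Choose $\theta$
so small that $\ell=0$ gives $f(T)\le\sigma_i/(2d_i)$. For large $T$ we get $g(T)<0$.
By~\eqref{g}, $\phi(t)\ge-g(T)/C_1$ for all $t\ge T$, so the rate is at most $\mu$.

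\textbf{Case 2:} $\mu=d_i$. Then $\lambda_i(Q_i)$ contains an interval $[\mu,\mu']$ with
$\mu'>\mu$, so $\bar y$ exists for each $\ell$ once $T$ is large. Fix
$\eta\in(0,\epsilon/10]$. As $\sigma_i=0$, we can choose $\theta$ such that
$f(T)\le\eta\phi(T)/2$ for all $\ell$ and $T$. This determines $g_0$ and $t_1$ in
Lemma~\ref{lem:persist}. Since $\phi(T)=\Theta(e^{-\ell})$, we can choose $\ell$ such that
$\eta\phi(T)\le g_0$. For large $T$, all hypotheses of Lemma~\ref{lem:persist} hold with
$\tau=T$, so the rate is at most $\mu+5\eta$. Now let $\eta\to0$.
\end{proof}

\begin{corollary}\label{cor:sandwich}
$d_{\min}\,\rho(\Id)\le\rho(D)\le d_{\max}\,\rho(\Id)$. Consequently, $D\le D'$ implies
$\rho(D)/\rho(D')\le d_{\max}/d_{\min}$, where $d_{\min}$ and $d_{\max}$ are the extreme
diagonal entries of $D$.
\end{corollary}

\begin{proof}
The first two inequalities clearly hold with $\lambda^+$ in place of $\rho$. If $Y$ is a
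point, then $\rho=\lambda^+$. Otherwise $\lambda$ is unbounded below on $Y$, since $A$ has
full row rank, and so it takes every value below $\lambda^+$. At values above $d_{\max}$,
every tight index is reversed. Hence
$\min(\lambda^+,d_{\min})\le\rho(D)\le\min(\lambda^+,d_{\max})$. Apply this to $D$ and to
$\Id$. Finally, $\rho(D')\ge d_{\min}\,\rho(\Id)$.
\end{proof}

Thus no choice of $D$, including $\diag(c)$, has a better worst-case rate than the uniform
dynamics run at the speed of the fastest coordinate.

\section{The Paradox: A Simple Example}\label{sec:example}

We return to general $c$ and specialize to shortest paths. Dual vectors are node potentials
with $y_o=0$, and an arc $e=uv$ has $a_e^Ty=(y_v-y_u)/c_e$. Suppose that there is a unique
shortest path $P$, of length $L$. Then $I=P$, and $Y$ consists of the potentials that agree
on $P$ with the distance from $o$. Electrical potentials satisfy the maximum principle
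$0\le p_v\le p_z$. So in Lemma~\ref{lem:eigen} all entries of $y$ lie in $[0,L]$, and
\begin{equation}\label{zeta}
\zeta_e=\sigma_e\bar w_e/c_e\quad\text{satisfies flow conservation at every node outside }P.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:paradox}]
Use the following data, where $\alpha=1$ or $\alpha>1+1/k$.
\[
\begin{array}{c|ccccc}
e&ou&uz&ov&uv&vz\\\hline
c_e&k&1&k&1&(k+1)(k+3)\\
d_e&k+3&k+3&\alpha k&1&k+3
\end{array}
\]
The shortest path is $o,u,z$. Let $\mu=\rho(D,x^0)$, and take $y$ from
Lemma~\ref{lem:eigen}. Then $y_u=k$, $y_z=k+1$, $y_v\ge0$, and
\[
\lambda_{ov}=\alpha(k-y_v),\qquad \lambda_{uv}=1+k-y_v\le k+1,\qquad \lambda_{vz}\ge k+2 .
\]
So $\mu\le k+1$, and $vz$ is not tight. If only one arc $e$ is tight, then~\eqref{zeta} at
$v$ forces $\sigma_e=0$, that is, $\mu=d_e$.

For $\alpha=1$, only $ov$ is tight, and so $\mu=k$. Now let $\alpha>1+1/k$. The arc $ov$
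cannot be the only tight arc, since $\alpha k>k+1$. Neither can $uv$, since then $\mu=1$,
$y_v=k$ and $\lambda_{ov}=0<\mu$. So both are tight. This gives $k-y_v=1/(\alpha-1)$ and
$\mu=\alpha/(\alpha-1)$.

For $e\in P$, flow conservation gives $q_e=1+O(\norm{x_N})$, and hence
$\dot x_e=(k+3)(1-x_e)+O(\norm{x_N})$. Since $\mu<k+3$, we conclude that
$\norm{x-x^*}=e^{-(\mu+o(1))t}$.
\end{proof}

Informally, the sluggish arc $uv$ can vanish quickly only while current is pushed backwards
through it. This happens as long as $ov$ is much thicker than $uv$, because $ov$ then holds
$v$ at the potential of the source. A more reactive $ov$ thins out too early, and $uv$ is
left to decay nearly at its own pace.

As $\alpha\to\infty$, the ratio of the two rates tends to $k$. For $\alpha=1$ we have
$d_{\max}/d_{\min}=k+3$, so the bound on the slowdown in Corollary~\ref{cor:sandwich} is
asymptotically sharp.

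\section{Immune Networks}\label{sec:sp}

A network is \emph{series-parallel} if it is built from single arcs by series and parallel
compositions.

\begin{fact}[\cite{Duf,VTL}]\label{fact:duffin}
An acyclic network is series-parallel if and only if it has no subgraph that is a
subdivision of the Wheatstone network.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
1. By induction over the compositions, $q(x)\ge0$ for all $x\in G$. So
$\dot x_i\ge-d_ix_i$, and $\rho(D,x^0)\le\min_{i\in N}d_i$. Since
$\lambda^-\ge\min_{i\in N}d_i$, the formula follows from Theorem~\ref{thm:rate}. It is
monotone in $D$, because the supremum defining $\lambda^+$ may be restricted to those $y$
with $a_i^Ty<1$ for all $i\in N$.

2. Take a subdivision of the Wheatstone network, with branch nodes $o',u,v,z'$. Extend its
path from $o'$ through $u$ to $z'$ that avoids $v$ to a path $P$ from $o$ to $z$. By
acyclicity, the extension avoids the rest of the subdivision. Let $R_1$ and $R_2$ be the
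paths that replace the arcs $o'v$ and $uv$, and let $e$ be the last arc of $R_2$.

Give total length $k$ to $R_1$, and also to the part of $P$ from $o'$ to $u$. Give length
$1$ to each remaining arc of $P\cup R_2$, and let $L\ge k+1$ be the length of $P$. All
other arcs are \emph{long} and have length $2L$. Every other path from $o$ to $z$ uses a
long arc, so $P$ is the unique shortest path. Extend $(P\cup R_1\cup R_2)\setminus\{e\}$ by
long arcs to a spanning tree $B$ of the underlying graph, and let $M=4L$. The matrix $D$
has entry $1$ on $e$, entry $k$ on $B\setminus P$, and entry $M$ elsewhere. The matrix $D'$
has entry $1$ on $e$ and entry $M$ elsewhere.

\emph{The rate for $D'$.} Let $\mu=\rho(D',x^0)$, with $x^0$ arbitrary, and take $y$ and
$\zeta$ as in~\eqref{zeta}. Then $\mu\le\lambda_e(y)\le L+1$. A long arc $j$ has
$\lambda_j(y)\ge2L$, so it is not tight. Suppose that $\mu>1$. Then $\sigma_e<0$, and all
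other $\sigma_j$ are positive. So $\zeta$ is non-zero and supported on $R_1\cup R_2$. By
conservation, it is constant on $R_1$ and has the opposite value on $R_2$. Hence all these
arcs are tight, and the signs force $R_2=\{e\}$. Computing $y_v-y_{o'}$ along $R_1$ and
through $u$ gives $k(1-\mu/M)=k+1-\mu$. Thus $\mu=1/(1-k/M)<2$.

\emph{The rate for $D$.} Let $y^B\in Y$ be the potential with zero difference across every
arc of $B\setminus P$. Its entries lie in $[0,L]$. We have $\lambda_j(y^B)=k$ on
$B\setminus P$, $\lambda_e(y^B)=k+1$, and $\lambda_j(y^B)\ge2L$ on the other arcs outside
$B$. Put $\vartheta=\max_{j\notin B}x_j/\min_{j\in B\setminus P}x_j$. For small $\eta>0$,
consider the non-empty open subset of $G$ given by
\[
\vartheta<\eta^2,\qquad \norm{x_N}<\eta^2,\qquad \norm{x_P-\one}<\eta .
\]
On this set $p_z$ is at most the resistance of $P$, so $s$ is bounded by the maximum
principle. The current on an arc $j\in B\setminus P$ is a signed sum of currents outside
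$B$, so $s_j=O(\vartheta)$. Similarly $q_j=1+O(\eta^2)$ on $P$. Hence $p=y^B+O(\eta)$.

For small $\eta$, the derivative of $\ln x_j$ is therefore within $1/4$ of $-k$ on
$B\setminus P$, and at most $-k-3/4$ outside $B$. So $\vartheta$ and $\norm{x_N}$ decrease
exponentially. On $P$ we have $\dot x_j=M(1-x_j+O(\eta^2))$, which preserves
$|x_j-1|<\eta$. The set is thus invariant. Along each trajectory in it, $\vartheta\to0$ and
$s_j\to0$ on $B\setminus P$. The rate is therefore $k$.
\end{proof}

The construction also shows that the rate can depend on the starting point. Apply it to the
Wheatstone network with $uv$ subdivided once. Starting from $y^B$, lower the potential of
the new node towards $y^B_v$. Then $\lambda_e$ decreases to $1$, while no other $\lambda_j$
decreases. So $\lambda^-=1$ and $\rho(D)=1$, although the rate is $k$ on an open set.

\section{Choosing the Reactivities}\label{sec:hard}

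\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from satisfiability of formulas in which each clause has only positive or only
negative literals. This problem is NP-complete~\cite[LO2]{GJ}. Let $L$ be a large integer
constant, and let $M=L(L-1)$. The network consists of
\begin{compactitem}
\item a path $P=o,u^-,u^+,z$ with arc lengths $1$, $L-2$, $1$;
\item for each variable, a node $v$ and arcs $ov$ and $vz$ of length $L$;
\item for each positive clause, a node $\Gamma$, a \emph{slow} arc $u^+\Gamma$ of length
$3$, arcs $v\Gamma$ of length $1$ from its variables, and an arc $\Gamma z$ of length $2L$;
\item for each negative clause, a node $\Gamma$, a \emph{slow} arc $\Gamma u^-$ of length
$3$, arcs $\Gamma v$ of length $1$ to its variables, and an arc $o\Gamma$ of length $2L$.
\end{compactitem}
The network is acyclic, and $P$ is its unique shortest path. Let $\bar d=3$ on slow arcs
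and $\bar d=M$ on all others. The set $Y_\mu=\{y\in Y\mid\lambda(y)\ge\mu\}$ is described
within $Y$ by
\begin{equation}\label{diff}
y_{\mathrm{head}(e)}-y_{\mathrm{tail}(e)}\le c_e(1-\mu/d_e)\qquad(e\notin P).
\end{equation}

Suppose that the formula has a satisfying assignment. Lower $d_{ov}$ to $L$ for each true
variable and $d_{vz}$ to $L$ for each false one, and leave the other reactivities at their
bounds. Give potential $1$ to true variables, $L-1$ to false variables, $0$ to positive
clauses, and $L$ to negative clauses. This satisfies~\eqref{diff} with $\mu=L-1$, so
$\lambda^+\ge L-1$.

Next, suppose that an arc is tight and reversed at some $y$ with $\lambda(y)=\mu<L-1$. It
must be slow, and $\mu>3$. If it belongs to a positive clause $\Gamma$, tightness means
$y_\Gamma=L+2-\mu$. But~\eqref{diff} along the path $o,v,\Gamma$ through a true variable
gives $y_\Gamma\le L+1-\mu$. If it belongs to a negative clause, tightness means
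$y_\Gamma=\mu-2$. But the path $\Gamma,v,z$ through a false variable gives
$y_\Gamma\ge\mu-1$. Hence $\lambda^-\ge L-1$, and $\rho(D)\ge L-1$ by
Theorem~\ref{thm:rate}.

Conversely, let $\mu=L/2+3$, and suppose that $\rho(D)>\mu$ for some $D\le\bar D$. Then
$Y_\mu$ is non-empty. It is compact and closed under coordinatewise maxima and minima, so
it has a greatest element $\overline y$ and a least element $\underline y$. Since
$\mu<\lambda^-$, an arc that attains equality in~\eqref{diff} at a point of $Y_\mu$ is not
reversed there. Such an arc is therefore not slow, and its head has at least the potential
of its tail.

Declare $v$ true if $\overline y_v<L/2$. For a positive clause $\Gamma$, some arc entering
$\Gamma$ attains equality at $\overline y$, since $\overline y_\Gamma$ cannot be raised. It
is an arc $v\Gamma$, and the constraint of the slow arc gives
$\overline y_v\le\overline y_\Gamma\le L+2-\mu<L/2$. So $v$ is true. For a negative clause,
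some arc $\Gamma v$ attains equality at $\underline y$ in the same way, and
$\overline y_v\ge\underline y_v\ge\underline y_\Gamma\ge\mu-2>L/2$. So $v$ is false. The
formula is thus satisfiable.

We have shown that $\sup_{D\le\bar D}\rho(D)$ is at least $L-1$ for satisfiable formulas
and at most $L/2+3$ for the others. The ratio tends to $2$ as $L$ grows.
\end{proof}

We do not know whether some constant factor can be achieved in polynomial time.

\end{document}
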